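# Worst-Case Type I Error of Bayesian Designs with Interim Predictive Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian adaptive trials with time-to-event outcomes may stop for success when the interim predictive probability, which averages over pending outcomes, is high. A generalized posterior based on the partial likelihood frees estimation from the baseline hazard. The type I error rate of the stopping rule still depends on that hazard and on the pace of enrollment, and it is usually calibrated by simulating a few scenarios. We determine the supremum of the large-sample error rate over all baseline hazards and all log-concave enrollment curves. For a design with $T$ analyses, consistent imputation and mildly restricted thresholds, it is the largest of $T$ explicit normal probabilities. This gives necessary and sufficient conditions for error control, and predictive thresholds that preserve the level of a classical group sequential boundary. Neither log-concavity nor consistent imputation can be dropped. For a recent trial redesign with a simulated error rate of 0.043, the supremum is 0.65, and it is at least 0.44 if futility stopping is binding.

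## 1 Introduction

Bayesian trials are commonly required to control their frequentist type I error rate (FDA, 2019). When the null hypothesis leaves nuisance parameters unspecified, control should hold for all of their values. Simulation can check only finitely many.

Generalized posteriors (Bissiri et al., 2016) appear to ease this problem for survival outcomes, since a posterior built from the partial likelihood involves no baseline hazard. Hagar and McGree (2026) developed an efficient design method for such posteriors. Their main example declares success once the *interim predictive probability* is high. This is the probability that the enrolled participants would yield a convincing posterior if their follow-up were completed. Its thresholds are tuned under one baseline hazard and one enrollment rate. Those two quantities determine how much of the data is pending at each analysis, so they re-enter through the stopping rule. We ask how large the error rate can become when they differ from the planning values.

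Earlier work addresses related rules. Lan et al. (1982) bounded the error of stopping on the *null* conditional probability that a single terminal test will reject; see also Holmes and Walker (2026). Shi and Yin (2019) and He et al. (2026) calibrated posterior and predictive thresholds for a given information schedule. The Goldilocks designs of Broglio et al. (2014) are calibrated by simulation and require success to be confirmed after follow-up. Error spending (Lan and DeMets, 1983) and delayed-response tests (Hampson and Jennison, 2013) adapt their boundaries to the observed information. The closest in aim is Proschan et al. (1992), who studied how far the error of fixed frequentist boundaries can rise when analyses are unevenly spaced.

In our problem, the nuisance parameters move the boundaries and the correlations together, and the error rate is not monotone in the amount of pending data. We know of no previous determination of its supremum. We show that only $T$ limiting scenarios matter. In the $k$th, almost all events are pending at the first $k$ analyses and almost none afterwards. The proof rests on a new interpolation inequality for Gaussian boundary-crossing probabilities.

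Section 2 describes the design, and Section 3 gives its limiting error rate. Section 4 finds the worst case. Section 5 turns this into a design procedure, which Section 6 applies to the example of Hagar and McGree (2026). Section 7 discusses limitations. Proofs are in the appendices.

## 2 Generalized Posteriors with Pending Outcomes

### 2.1 The Design

Participants receive independent fair treatment assignments $A_i\in\{0,1\}$ and are followed for at most $L$ time units. The generalized posterior for the log-hazard ratio $\theta$ is proportional to the Cox partial likelihood times a prior density. We assume that the prior density is bounded, continuous and positive at 0. The alternative hypothesis is $H_1:\theta<0$.

Analysis $t=1,\dots,T$ includes $\lfloor c_tn\rfloor$ participants, where $1=c_1<\dots<c_T$. At an interim analysis, a participant is *pending* if they have had no event and their follow-up time $Y_i$ is less than $L$. Pending outcomes are imputed by drawing $\theta$ from the posterior and then, independently, letting participant $i$ survive beyond $s\in[Y_i,L]$ with probability
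$$\exp\big[-e^{\theta A_i}\{\hat\Lambda_t(s)-\hat\Lambda_t(Y_i)\}\big].$$
Here $\hat\Lambda_t$ is an estimate, or a posterior draw, of the cumulative baseline hazard.

The interim predictive probability $\tau_{\mathrm{IP},t}$ is the probability that the completed data give $H_1$ a posterior probability of at least $\gamma_t$. The trial declares success at $t<T$ if $\tau_{\mathrm{IP},t}\ge\xi_t$. The last analysis waits for full follow-up and declares success if the posterior probability $\tau_{\mathrm{PP},T}$ is at least $\gamma_T$. All thresholds lie in $(0,1)$, and we write
$$z_t=\Phi^{-1}(\gamma_t),\qquad q_t=\Phi^{-1}(\xi_t),\qquad \bar\Phi=1-\Phi .$$

The trial may also stop for futility when $\tau_{\mathrm{FP},t}<\kappa_t$. This final predictive probability additionally imputes the participants yet to enroll and uses the threshold $\gamma_T$. Unless stated otherwise, futility stopping is nonbinding and is ignored in the error rate. Our upper bounds remain valid if it is binding.

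### 2.2 Scenarios and Imputation

A *scenario* is a pair $(\Lambda,N)$ together with $\theta=0$.

- Event times are i.i.d. and independent of treatment. Their cumulative hazard $\Lambda$ is continuous, strictly increasing and finite on $[0,L]$. We write $F=1-e^{-\Lambda}$.
- The enrollment curve $N$ is zero for $u\le0$, and then continuous and strictly increasing up to $c_T$. Participant $i$ enters at time $N^{-1}(i/n)$, and interim analysis $t$ occurs at $u_t=N^{-1}(c_t)$.

Our main result concerns curves with $\log N$ concave. These include constant and declining enrollment rates, and an initial linear ramp-up followed by a constant rate.

We let $n\to\infty$ with the scenario fixed, so a positive fraction of outcomes remains pending. The theory of Hagar and McGree (2026) instead fixes the enrollment rate, and that fraction vanishes. Their regime corresponds to one of our $T$ limiting scenarios.

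We assume throughout that
$$\sup_{s\le L}|\hat\Lambda_t(s)-\tilde\Lambda_t(s)|\xrightarrow{p}0, \tag{2.1}$$
where $\tilde\Lambda_t$ is deterministic, continuous, and equal to $\Lambda$ on the observable range $[0,u_t\wedge L]$. We call the imputation *consistent* if also $\tilde\Lambda_t(L)=\Lambda(L)$ for all $t<T$.

Breslow's estimator satisfies (2.1) with $\tilde\Lambda_t=\Lambda(\cdot\wedge u_t)$, as shown in Appendix A. It is therefore consistent when $u_1\ge L$. A correctly specified exponential or Weibull baseline is consistent for every $N$.

## 3 The Limiting Type I Error Rate

The expected number of events at analysis $t$ is asymptotically $nD_t$, where
$$D_t=\int_0^L N(u_t-s)\,dF(s)\quad(t<T),\qquad D_T=c_TF(L).$$
The fraction of the predicted events that has already been observed is
$$f_t=\frac{D_t}{c_t\{1-e^{-\tilde\Lambda_t(L)}\}}\in(0,1)\quad(t<T),\qquad f_T=1 .$$
Let $W$ be a standard Brownian motion and $V_t=W(D_t)/\sqrt{D_t}$.

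**Lemma 1.** *Under (2.1), the posterior summaries converge jointly in distribution:*
$$\tau_{\mathrm{IP},t}\to\Phi\!\left(\frac{V_t-z_t\sqrt{f_t}}{\sqrt{1-f_t}}\right),\qquad \tau_{\mathrm{FP},t}\to\Phi\!\left(\frac{V_t-z_T\sqrt{g_t}}{\sqrt{1-g_t}}\right),\qquad \tau_{\mathrm{PP},T}\to\Phi(V_T),$$
*where $g_t=c_tf_t/c_T$. The type I error rate therefore converges to*
$$\alpha(\Lambda,N)=\Pr\big(V_t\ge z_t\sqrt{f_t}+q_t\sqrt{1-f_t}\ \text{ for some } t\le T\big), \tag{3.1}$$
*where the boundary at $t=T$ is $z_T$.*

These are the classical normal formulas for predictive probabilities (Spiegelhalter et al., 1986; Marion et al., 2025), combined with the limit theory of Sellke and Siegmund (1983). Appendix A verifies them for imputation from a generalized posterior with an estimated baseline hazard.

For positive $z_t$ and $q_t$, the boundary in (3.1) is concave in $f_t$. It runs from $q_t$ at $f_t=0$ to $z_t$ at $f_t=1$, and peaks at $(z_t^2+q_t^2)^{1/2}$ in between. A planning scenario with about half of the events pending thus makes each analysis look unusually safe. This observation does not identify the worst case, because pending outcomes can also make successive analyses less correlated, which raises the error rate.

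## 4 Least Favourable Scenarios

### 4.1 Two Gaussian Inequalities

Let $Z_t=W(c_t)/\sqrt{c_t}$ be the statistics of a classical group sequential test with immediate outcomes. For $S\subseteq\{1,\dots,T-1\}$, define
$$P_S=\Pr(Z_t<z_t\text{ for all }t\notin S),\qquad \alpha_S=1-P_S\prod_{t\in S}\xi_t .$$
Thus $\alpha_S$ is the error rate obtained when the analyses in $S$ are replaced by independent tests with levels $1-\xi_t$. We write $\alpha_k$ for $\alpha_{\{1,\dots,k\}}$, so that $\alpha_0=\alpha_\emptyset$ is the level of the classical test. We also define
$$w=\Phi^{-1}(0.9),\qquad a(d)=\frac{\bar\Phi(w+d)}{\bar\Phi(w)}\quad(0\le d\le\infty).$$

The first lemma shows that raising a boundary by $d$ reduces the error at least as much as deleting that analysis with probability $1-a(d)$, with the deletions nested.

**Lemma 2.** *Suppose $\alpha_0\le0.1$. Let $d\in[0,\infty]^T$ with $d_T=0$, and let $S(v)=\{t:a(d_t)<v\}$. Then*
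$$\log\Pr(Z_t<z_t+d_t\text{ for all }t)\ \ge\ \int_0^1\log P_{S(v)}\,dv .$$

The right side is the extension of Lovász (1983) of the set function $\log P_S$. The second lemma bounds the error added by pending outcomes at one analysis by the same fraction $1-a(d)$ of $1-\xi_t$.

**Lemma 3.** *Let $Z$ and $\varepsilon$ be independent standard normal variables. If $z\ge w$, $w\le q\le8$ and $r>0$, then*
$$\Pr\big(Z+r\varepsilon\ge z+rq\ \big|\ Z<z+r/4\big)\le\{1-a(r/4)\}\,\bar\Phi(q).$$

Both lemmas are proved in Appendix B.

### 4.2 The Worst Case

**Theorem 1.** *Suppose that the imputation is consistent, that $\alpha_0\le0.1$, and that $0.9\le\xi_t\le\Phi(8)$ for all $t<T$.*

*(a) Let $r_t=\sqrt{(1-f_t)/f_t}$ and $S(v)=\{t:a(r_t/4)<v\}$. In every scenario,*
$$\log\{1-\alpha(\Lambda,N)\}\ \ge\ \int_0^1\log\{1-\alpha_{S(v)}\}\,dv. \tag{4.1}$$
*In particular, $\alpha(\Lambda,N)\le\max_S\alpha_S$.*

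*(b) The supremum over all $\Lambda$ and all log-concave $N$ is*
$$\sup_{\Lambda,N}\alpha(\Lambda,N)=\max_{0\le k<T}\Big\{1-\xi_1\cdots\xi_k\,\Pr(Z_t<z_t\text{ for all }t>k)\Big\}=\max_{0\le k<T}\alpha_k . \tag{4.2}$$

*(c) For every $\Lambda$ and $k$, there are log-concave curves $N$ along which $\alpha(\Lambda,N)\to\alpha_k$. They can be chosen concave and piecewise linear, or chosen with $u_1>L$. This part needs no condition on the thresholds.*

We prove Theorem 1 in Appendix C. By part (c), formula (4.2) is exact for Breslow's estimator over the scenarios with $u_1\ge L$. It is also exact for a fitted exponential or Weibull baseline over its own family.

The upper restriction on $\xi_t$ has no practical effect, since $\bar\Phi(8)<10^{-15}$ and the error rate decreases in $\xi_t$. Without it, (4.2) holds to within $T\times10^{-15}$.

### 4.3 The Role of the Conditions

Log-concavity ensures that $f_t$ is nondecreasing in $t$, which reduces the $2^{T-1}$ subsets in part (a) to $T$ initial segments. It cannot be dropped. Take
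$$c=(1,C,C^2),\qquad \gamma=(0.99,\,0.999,\,0.99),\qquad \xi=(0.999,\,0.99).$$
As $C\to\infty$, the $Z_t$ become independent and $\max_k\alpha_k\to1-0.99^2\times0.999<0.021$. Now enroll the first $n\sqrt C$ participants very slowly and the rest of the second stage in a short burst. Then $f_1$ approaches 1, $f_2$ approaches $C^{-1/2}$, and $D$ becomes proportional to $(1,\sqrt C,C^2)$. The error rate tends to $1-0.99^3>0.029$.

Consistent imputation cannot be dropped either. Without it, the worst case is still explicit.

**Theorem 2.** *Suppose that all $\gamma_t$ and $\xi_t$ are at least $1/2$. In every scenario satisfying (2.1),*
$$\alpha(\Lambda,N)\le1-\gamma_T\prod_{t<T}\min(\gamma_t,\xi_t). \tag{4.3}$$
*For Breslow's estimator, the right side is the supremum over all $\Lambda$ and all concave $N$. If $\xi_t\le\gamma_t$ for all $t<T$, it equals $\alpha_{T-1}$ and is also the supremum under consistent imputation.*

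Suppose, then, that Breslow's estimator is used before any participant could have completed follow-up. No choice of $\boldsymbol\xi$ brings the worst case below $1-\prod_t\gamma_t$, the error rate of $T$ independent tests.

## 5 A Design Procedure Without Null Simulations

Define the backward conditional probabilities
$$\xi_t^*=\Pr(Z_t<z_t\mid Z_s<z_s\text{ for all }s>t),\qquad t<T .$$

**Corollary 1.** *Let $\alpha\le0.1$, let $\xi_t\le\Phi(8)$ for all $t<T$, and suppose that the imputation is consistent.*

*(a) We have $\alpha(\Lambda,N)\le\alpha$ for all $\Lambda$ and all log-concave $N$ if and only if $\alpha_k\le\alpha$ for $k=0,\dots,T-1$. When $\alpha_0=\alpha$, this holds if and only if*
$$\xi_1\cdots\xi_k\ \ge\ \xi_1^*\cdots\xi_k^*\qquad(k=1,\dots,T-1).$$

*(b) If $\alpha_0\le\alpha$ and $\xi_t\ge\Pr(Z_t<z_t\mid Z_s<z_s\text{ for all }s\ne t)$ for all $t<T$, then $\alpha(\Lambda,N)\le\alpha$ for every enrollment curve.*

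The choice $\xi_t=\xi_t^*$ makes every inequality in part (a) an equality, which suggests the following procedure.

> **Algorithm 1.**
> 1. Choose a classical group sequential boundary $z_1,\dots,z_T$ of level $\alpha$ for the information levels $c_1,\dots,c_T$, and set $\gamma_t=\Phi(z_t)$.
> 2. Compute $p_t=\Pr(Z_s<z_s\text{ for all }s\ge t)$ for $t=1,\dots,T$.
> 3. Set $\xi_t=p_t/p_{t+1}$ for $t<T$.
> 4. Choose $n$ to attain the desired power under the planning scenario.

Steps 1 to 3 involve neither the baseline hazard nor the enrollment rate. As the pending fraction vanishes, the resulting design reduces to the classical test of step 1. Positive dependence gives $\xi_t^*\ge\gamma_t$, so the predictive thresholds are *at least as high* as the posterior thresholds.

Table 1 illustrates the formula for three equally spaced analyses with Pocock's one-sided 0.025 boundary, $z_t=2.289$ and $\gamma_t=0.989$. The second row shows that the maximum can occur at an intermediate $k$.

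| $(\xi_1,\xi_2)$ | $\alpha_0$ | $\alpha_1$ | $\alpha_2$ |
|---|---|---|---|
| $(0.95,\ 0.95)$ | 0.025 | 0.067 | **0.107** |
| $(0.99,\ 0.995)$ | 0.025 | **0.027** | 0.026 |
| $(\xi_1^*,\xi_2^*)\approx(0.992,\ 0.993)$ | 0.025 | 0.025 | 0.025 |

*Table 1: Error rates in the three limiting scenarios, by numerical integration. The largest entry in each row is the worst case.*

## 6 Reassessment of an Adaptive Clinical Trial

Hagar and McGree (2026) redesigned the ORVAC rotavirus vaccine trial with $T=16$, $c=(1,1.2,\dots,4)$ and $L=30$ months. Their thresholds were $\gamma_t=0.975$, $\boldsymbol\xi=(0.97,0.965,\dots,0.9)$ and $\kappa_t=0.05$. In their planning scenario, with futility stopping applied, the simulated error rate was 0.043 against a target of 0.05.

Since $\xi_t\le\gamma_t$, Theorem 2 gives the worst case
$$1-0.975\prod_{t=1}^{15}\xi_t=0.646 .$$
Binding futility does not restore control. Along the scenarios that approach $\alpha_{15}$, the $V_t$ become independent and $g_t\to0$. By Lemma 1, the error rate then tends to
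$$\sum_{t=1}^{15}(1-\xi_t)\prod_{s<t}(\xi_s-\kappa_s)+(1-\gamma_{16})\prod_{s=1}^{15}(\xi_s-\kappa_s)=0.44. \tag{6.1}$$

A large excess is possible even on the planned enrollment schedule, $u_t=11.7c_t$ months, for which $u_8<L$. Take $F(s)=1-\exp\{-(s/30)^p\}$ and let $p\to\infty$. For $t\le8$ we have $D_t\sim c_tF(u_t)/(p+1)$. Hence $f_t\to0$ under any imputation satisfying (2.1), and $V_1,\dots,V_8$ become independent. The first eight terms of (6.1) already sum to 0.265.

With nonbinding futility, the target is also exceeded at the opposite extreme of slow enrollment. Consider only the analyses with $c_t=1,2,4$. Their pairwise probabilities of both exceeding 1.96 are below 0.0085, 0.0085 and 0.0047. Bonferroni's lower bound therefore gives $\alpha_0>0.053$.

These values do not contradict the simulated 0.043. They are large-sample limits in extreme scenarios, and a trial of 780 children may remain far from them. They show that the calibration depends on the planning scenario, even though the loss function is free of the baseline hazard.

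## 7 Discussion

We reduced the search for a least favourable baseline hazard and enrollment curve to $T$ normal integrals. Inequality (4.1) uses only the Gaussian form (3.1) with $D_t$ proportional to $c_tf_t$. It thus applies to other delayed outcomes whose predictive probabilities have that limit.

Our guarantees are large-sample statements for each fixed scenario, and we do not claim uniform convergence. The exact formula concerns nonbinding futility. With binding futility, or with a known enrollment curve, the supremum can be smaller, and we have not determined it in general.

High predictive thresholds also delay early stopping when many outcomes are pending. Error spending on the observed information avoids fixed thresholds altogether. Requiring confirmation after follow-up keeps the limiting error rate at most $\alpha_0$. Our results apply when fixed predictive thresholds are themselves used to declare success.

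## Appendix A: Proof of Lemma 1

Stochastic orders refer to the joint law of the data, the posterior draw and the imputations. Call a sequence of processes on $[0,L]$ *tight* if it is $O_p(1)$ in supremum norm and asymptotically equicontinuous in probability. We use two standard facts.

**(F1)** Let $\eta_i$ be $O(n)$ independent variables and let $|b_i|\le1$. Suppose $n^{-1}\sum_i\Pr(\eta_i<s)$ converges uniformly to a continuous function. Then $n^{-1/2}\sum_ib_i\{\mathbb I(\eta_i<s)-\Pr(\eta_i<s)\}$ is tight (Koul, 2002, Theorem 2.2.1).

**(F2)** Let $X_n$ be a tight sequence of processes of finite variation. Let $G_n$ have total variation $O_p(1)$ and supremum norm $o_p(1)$. Then $\int_0^sX_n\,dG_n$ and $\int_0^sG_n\,dX_n$ are $o_p(1)$ uniformly in $s$. For the first integral, approximate $X_n$ by a step function on a fixed grid. For the second, integrate by parts. This device is used by Bilias et al. (1997).

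**Step 1: the posterior.** Consider a sample with follow-up times $Y_i$, event indicators $\delta_i$, log partial likelihood $\ell$ and pooled Nelson–Aalen estimator $H$. Tied times share a risk set. Put $B_i=1-2A_i$ and $R(s)=\sum_iB_i\mathbb I(Y_i\ge s)$. For any continuous cumulative hazard $\Gamma$,
$$U:=-2\ell'(0)=\sum_iB_i\{\delta_i-H(Y_i)\}=\sum_iB_i\{\delta_i-\Gamma(Y_i)\}-\int R\,d(H-\Gamma). \tag{A.1}$$

Suppose that there are $nD+o_p(n)$ events, that the treated fraction at risk is $1/2+o_p(1)$ at all but $o_p(n)$ of them, and that $U=O_p(\sqrt n)$. With $\theta=-2h/\sqrt n$, we have
$$\ell(\theta)-\ell(0)=hU/\sqrt n-Dh^2/2+o_p(1)$$
uniformly for bounded $h$. Concavity of $\ell$ extends this to an exponential bound on the tails. The posterior of $h$ is therefore within $o_p(1)$ of $\mathcal N\{U/(\sqrt nD),1/D\}$ in total variation. In particular, the posterior probability of $H_1$ is $\Phi(U/\sqrt{nD})+o_p(1)$.

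**Step 2: the observed data.** At an interim analysis $t$, the estimator $H$ converges to $\Lambda$ uniformly on $[0,u_t\wedge L]$. Convergence on shorter intervals is standard. On the remaining piece, the increment of $H$ has expectation at most the increment of $\Lambda$. At the last analysis, convergence is uniform on $[0,L]$.

The $B_i$ are independent signs, independent of the outcomes. With $\Gamma=\Lambda$, the last term of (A.1) thus has conditional mean zero and conditional variance $\sum_i(H-\Lambda)^2(Y_i)=o_p(n)$.

For each participant, $\delta_i-\Lambda(Y_i)$ at successive analyses is one bounded martingale evaluated at increasing times. Its variance is the probability of an observed event. The central limit theorem gives $(U_t/\sqrt n)_{t\le T}\to\{W(D_t)\}_{t\le T}$, and Step 1 applies at each analysis.

The increments of Breslow's estimator differ from those of $H$ by factors between $e^{-|\hat\theta|}$ and $e^{|\hat\theta|}$, where $\hat\theta=O_p(n^{-1/2})$. It therefore satisfies (2.1) with limit $\Lambda(\cdot\wedge u_t)$.

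**Step 3: the completed data.** Fix $t<T$, and mark completed-data quantities with tildes. Write
$$G=\hat\Lambda_t,\qquad \Gamma=\tilde\Lambda_t,\qquad D=D_t,\qquad \tilde D=c_t(1-e^{-\Gamma(L)}).$$
Let $\mathcal P$ be the set of pending participants, and let $\mathcal G$ be generated by the data, $G$ and the draw $h=O_p(1)$.

Given $\mathcal G$, the imputations are independent. Their distribution functions are uniformly within $o_p(1)$ of those obtained with $G=\Gamma$ and $\theta=0$. Imputation with the latter values would give an i.i.d. sample with cumulative hazard $\Gamma$, because $\Gamma=\Lambda$ wherever anyone was observed. By the law of large numbers, the completed sample has $n\tilde D+o_p(n)$ events and balanced risk sets, and $\tilde H\to\Gamma$ uniformly.

We next show that $\tilde R/\sqrt n$ is tight. Its centered part given $\mathcal G$ is tight by (F1). Its conditional mean is $n^{-1/2}$ times
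$$R(s)+\sum_{i\in\mathcal P,\,Y_i<s}B_i\exp\big[-e^{\theta A_i}\{G(s-)-G(Y_i)\}\big].$$
Let $K(s)=\sum_{i\in\mathcal P}B_i\mathbb I(Y_i\le s)$. Both $R/\sqrt n$ and $K/\sqrt n$ are tight, by applying (F1) to the two arms, whose means cancel. At $\theta=0$, the displayed sum is
$$e^{-G(s-)}\int_{[0,s)}e^G\,dK=e^{-\Gamma(s)}\int_{[0,s)}e^\Gamma\,dK+o_p(\sqrt n)$$
by (F2), and this is tight after scaling. By Taylor expansion, a nonzero $\theta$ adds $h\sqrt n$ times a function that converges uniformly to a continuous limit. This proves tightness.

By (F2), the last term of (A.1) for the completed data is $o_p(\sqrt n)$. Hence
$$\tilde U=U+\sum_{i\in\mathcal P}B_im_i+o_p(\sqrt n),\qquad m_i=\tilde\delta_i-\Gamma(\tilde Y_i)+\Gamma(Y_i).$$
Given $\mathcal G$, the $m_i$ are independent and bounded, with means $\mu(Y_i,\theta A_i)$, where
$$\mu(y,v)=1-e^{-e^v\{G(L)-G(y)\}}-\int_y^Le^{-e^v\{G(s)-G(y)\}}\,d\Gamma(s).$$

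The function $\mu(\cdot,0)$ has variation $O_p(1)$ and tends uniformly to zero. So $\sum_{\mathcal P}B_i\mu(Y_i,0)=o_p(\sqrt n)$ by (F2). Both $\partial_v\mu(Y_i,0)$ and $\operatorname{Var}(m_i\mid\mathcal G)$ equal $1-e^{-\{\Gamma(L)-\Gamma(Y_i)\}}+o_p(1)$, uniformly in $i$. These quantities sum to $n(\tilde D-D)+o_p(n)$, with half coming from each arm.

Since $B_iA_i=-A_i$, the conditional central limit theorem shows that $\tilde U/\sqrt n$ given $\mathcal G$ is asymptotically normal. Its mean is $U/\sqrt n+h(\tilde D-D)$ and its variance is $\tilde D-D$. Now average over the posterior of $h$. Given the data, $\tilde U/\sqrt{n\tilde D}$ is asymptotically normal with mean $U/\sqrt{nDf_t}$ and variance $(1-f_t)/f_t$. Step 1 for the completed data gives the limit of $\tau_{\mathrm{IP},t}$.

For $\tau_{\mathrm{FP},t}$, treat future participants as pending with $Y_i=0$, add their assignments to $\mathcal G$, and work on $(0,L]$. The same argument applies with $c_T$ replacing $c_t$ in $\tilde D$. The limit laws are continuous, so (3.1) follows. ∎

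## Appendix B: Proofs of Lemmas 2 and 3

We use three published results.

- **Slepian's inequality** (Slepian, 1962). For a centered normal vector with unit variances, the probability of lying below a fixed vector is nondecreasing in each correlation.
- **Association** (Karlin and Rinott, 1980). The precision matrix of $Z$ is tridiagonal with nonpositive off-diagonal entries. Its density is therefore multivariate totally positive of order two, and it remains so when restricted to a product of intervals. Under any such restricted law, decreasing functions are nonnegatively correlated.
- **Isoperimetry** (Bakry and Ledoux, 1996; Bobkov, 2003). Let $\nu$ be a standard Gaussian measure conditioned on a convex set of positive probability. If $A^d$ is the Euclidean $d$-neighbourhood of a Borel set $A$, then $\Phi^{-1}\{\nu(A^d)\}\ge\Phi^{-1}\{\nu(A)\}+d$.

### B.1 Proof of Lemma 2

Write $J(d)=-\log\Pr(Z<z+d)$ and $I(d)=-\int_0^1\log P_{S(v)}\,dv$. We prove $J\le I$ by induction on the number of distinct finite positive entries of $d$. If there are none, then $J=I$.

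Otherwise, let $u'$ be the largest finite entry, let $u\ge0$ be the next smaller entry, and let $\mathcal B=\{t:d_t=u'\}$. Form $d^-$ and $d^+$ by changing the entries in $\mathcal B$ to $u$ and to $\infty$, respectively. Both vectors have fewer distinct finite positive entries than $d$. With $p=a(u')/a(u)$, the definition of $S(v)$ gives
$$I(d)=pI(d^-)+(1-p)I(d^+).$$
It therefore suffices to show that
$$J(d)-J(d^+)\le p\{J(d^-)-J(d^+)\}. \tag{B.1}$$

Let $M=\max_{t\in\mathcal B}(Z_t-z_t)$ and
$$\Psi(y)=\Pr(M<y\mid Z_t<z_t+d_t\text{ for all }t\notin\mathcal B).$$
Then (B.1) states that $-\log\Psi(u')\le-p\log\Psi(u)$.

Association gives $\Psi(0)\ge\Pr(M<0)\ge1-\alpha_0\ge\Phi(w)$. The variable $M$ is a 1-Lipschitz function of a standard Gaussian vector, and the conditioning set is convex. Isoperimetry thus gives
$$b:=\Phi^{-1}\{\Psi(u)\}\ge w+u,\qquad \Psi(u')\ge\Phi(b+u'-u).$$

Let $\psi=-\log\Phi$ and let $\phi$ be the normal density. Since $\Phi\psi\le\bar\Phi$, we have $(\log\psi)'=-\phi/(\Phi\psi)\le(\log\bar\Phi)'$. Using this and then the log-concavity of $\bar\Phi$,
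$$\frac{-\log\Psi(u')}{-\log\Psi(u)}\le\frac{\psi(b+u'-u)}{\psi(b)}\le\frac{\bar\Phi(b+u'-u)}{\bar\Phi(b)}\le\frac{\bar\Phi(w+u')}{\bar\Phi(w+u)}=p .$$
This proves (B.1). ∎

### B.2 Proof of Lemma 3

Let $m=\phi/\bar\Phi$, which is increasing. Put $d=r/4$, $a=a(d)$ and $\lambda=m(q)/r$. The tangent to $\log\bar\Phi$ at $q$ gives
$$\bar\Phi\{q-(Z-z)/r\}\le\bar\Phi(q)\,e^{\lambda(Z-z)}.$$
It therefore suffices to prove that
$$Q:=\mathbb E\big[e^{\lambda(Z-z)}\mid Z<z+d\big]\le1-a .$$
The conditional density of $Z-z$ is proportional to $\phi(z+y)$ on $y<d$. This law decreases in likelihood ratio order as $z$ increases, so we may take $z=w$.

We have $w=1.2815\ldots$, $m(w)>7/4$ and $m(8)\le8+1/8$. Hence
$$7/16\le\lambda d=m(q)/4\le2.04,\qquad a\le e^{-7d/4}\le e^{-0.76/\lambda}. \tag{B.2}$$

*Case $\lambda\le w$.* Here
$$Q=e^{\lambda^2/2-\lambda w}\,\frac{\Phi(w+d-\lambda)}{\Phi(w+d)}\le e^{-0.64\lambda}.$$
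The function $\log x\,\log(1-x)$ on $(0,1)$ has maximum $(\log2)^2$, which is less than $0.64\times0.76$. Taking $x=e^{-0.76/\lambda}$ gives $-\log(1-x)\le0.64\lambda$. Thus $Q\le1-x\le1-a$.

*Case $\lambda>w$.* Write $\Phi(w+d)\,Q=Q_1+Q_2$, where
$$Q_1=\int_{-\infty}^0\phi(w+y)e^{\lambda y}\,dy=\frac{\phi(w)}{m(\lambda-w)},\qquad Q_2=\int_0^d\phi(w+y)e^{\lambda y}\,dy .$$

The inequality of Komatu (1955) states that $1/m(y)\le2/x$ for $y\ge0$, where $x=y+\sqrt{y^2+2}$. Taking $y=\lambda-w=(x^2-2)/(2x)$ gives
$$\lambda Q_1\le\phi(w)\Big(1-\frac2{x^2}+\frac{2w}x\Big)\le\phi(w)\Big(1+\frac{w^2}2\Big)<0.32 .$$
By (B.2) and the concavity of $1-e^{-y}$,
$$1-a\ge(w/\lambda)(1-e^{-0.76/w})>0.573/\lambda .$$
So $Q_1\le0.56(1-a)$.

In $Q_2$, one factor decreases and the other increases. Chebyshev's integral inequality and (B.2) give
$$Q_2\le\frac{e^{\lambda d}-1}{\lambda d}\int_0^d\phi(w+y)\,dy\le3.3\times0.1\,(1-a).$$
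Hence $Q_1+Q_2\le0.89(1-a)$. Since $\Phi(w+d)\ge0.9$, the result follows. ∎

## Appendix C: Proofs of the Main Results

### C.1 Proof of Theorem 1

**Part (a).** Let $\varepsilon_t$ be independent standard normal variables, independent of $Z$, and set
$$V_t'=\sqrt{f_t}\,Z_t+\sqrt{1-f_t}\,\varepsilon_t .$$
Consistent imputation gives $D_t=c_tf_tF(L)$. For $s<t$, it follows that
$$\operatorname{Corr}(V_s,V_t)=\sqrt{\frac{f_sc_s}{f_tc_t}}\ \ge\ \sqrt{f_sf_t}\,\sqrt{\frac{c_s}{c_t}}=\operatorname{Corr}(V_s',V_t').$$
By Slepian's inequality and (3.1),
$$1-\alpha(\Lambda,N)\ge\Pr\big(Z_t+r_t\varepsilon_t<z_t+r_tq_t\text{ for all }t<T,\ Z_T<z_T\big).$$

Put $d_t=r_t/4$, so that $d_T=0$, and let $E=\{Z<z+d\}$. For $t<T$, let $\chi_t=\Phi\{q_t+(z_t-Z_t)/r_t\}$, which is a decreasing function of $Z_t$. Then
$$1-\alpha(\Lambda,N)\ge\Pr(E)\,\mathbb E\Big[\prod_{t<T}\chi_t\,\Big|\,E\Big]\ge\Pr(E)\prod_{t<T}\mathbb E[\chi_t\mid E]\ge\Pr(E)\prod_{t<T}\mathbb E[\chi_t\mid Z_t<z_t+d_t].$$
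The second inequality is association given $E$. The third is association given $Z_t<z_t+d_t$.

The condition $\alpha_0\le0.1$ implies $z_t\ge w$, so Lemma 3 applies. With the weighted arithmetic–geometric mean inequality, it gives
$$\mathbb E[\chi_t\mid Z_t<z_t+d_t]\ge a(d_t)+\{1-a(d_t)\}\xi_t\ge\xi_t^{\,1-a(d_t)}.$$
The set of $v\in(0,1)$ with $t\in S(v)$ has length $1-a(d_t)$. Bounding $\Pr(E)$ by Lemma 2, we obtain
$$\log\{1-\alpha(\Lambda,N)\}\ge\int_0^1\Big\{\log P_{S(v)}+\sum_{t\in S(v)}\log\xi_t\Big\}\,dv,$$
which is (4.1).

**Part (b).** For $t<T$,
$$f_t=\int_0^L\frac{N(u_t-s)}{N(u_t)}\,\frac{dF(s)}{F(L)} .$$
If $N$ is log-concave, then $N(u-s)/N(u)$ is nondecreasing in $u$. Hence $f_1\le\dots\le f_T$, and every $S(v)$ has the form $\{1,\dots,k\}$ with $0\le k<T$. Part (a) gives the upper bound in (4.2), and part (c) gives the lower bound.

**Part (c).** Set $u_0=c_0=0$, and let $N$ interpolate the points $(u_t,c_t)$ linearly. It is concave once all ratios $u_t/u_{t-1}$, $t\ge2$, are large. Let those ratios diverge, with $u_k\to0$ if $k\ge1$, and with $u_{k+1}\to\infty$.

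For $t>k$, the fraction enrolled in the last $L$ time units vanishes, so $f_t\to1$. For $t\le k$, we have $f_t\le F(u_t)/F(L)\to0$. For $2\le t\le k$,
$$\frac{D_{t-1}}{D_t}\le\frac{F(u_{t-1})}{F(u_t-u_{t-1})},$$
and we make this vanish by choosing $u_k,u_{k-1},\dots,u_1$ successively small enough.

In the limit, $V_1,\dots,V_k$ are independent of each other and of the later statistics, and their boundaries are $q_t$. The later statistics have the law of $(Z_t)_{t>k}$ and boundaries $z_t$. Thus $\alpha(\Lambda,N)\to\alpha_k$.

To arrange $u_1>L$, take $0<\eta<u_1$ and replace $N$ on $[-L,\eta]$ by
$$N(\eta)\Big(\frac{u+L}{\eta+L}\Big)^{(\eta+L)/\eta}.$$
Both pieces have logarithmic derivative $1/\eta$ at $\eta$, so the new curve is log-concave. Move the time origin to $-L$. The first analysis now occurs after time $L$, and each $D_t$ converges to its previous value as $\eta\to0$. ∎

### C.2 Proof of Theorem 2

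For $z,q\ge0$ and $f\in[0,1]$, we have $z\sqrt f+q\sqrt{1-f}\ge\min(z,q)$. The $V_t$ are positively correlated, so Slepian's inequality gives (4.3). The last assertion follows from Theorem 1(c) with $k=T-1$.

For sharpness with Breslow's estimator, take $u_0=0$ and $u_t=\epsilon^{T-t}L$, with $N$ piecewise linear as above. Let $F_t$ be a continuous distribution function with support $[u_{t-1},u_t]$. Take $F$ proportional to $\sum_t\eta^{T-t}F_t$, scaled so that $F(L)=1/2$.

As $\eta\to0$, we have $D_{t-1}/D_t\to0$, so the $V_t$ become independent. For $t<T$,
$$f_t=\frac{D_t}{c_tF(u_t)}\longrightarrow\frac1{c_t}\int N(u_t-s)\,dF_t(s).$$
Concentrating $F_t$ near $u_t$ brings this limit close to 0. Concentrating it near $u_{t-1}$ brings the limit close to $N(u_t-u_{t-1})/c_t$, which tends to 1 as $\epsilon\to0$. Make the first choice when $\xi_t\le\gamma_t$ and the second otherwise. The boundaries then approach $\min(z_t,q_t)$, and the error rate approaches the right side of (4.3). ∎

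### C.3 Proof of Corollary 1

In part (a), necessity follows from Theorem 1(c). Conversely, if all $\alpha_k\le0.1$, then $\xi_t\ge1-\alpha_{T-1}\ge0.9$, so Theorem 1(b) applies. The product form follows from
$$1-\alpha_k=(1-\alpha_0)\prod_{t\le k}\frac{\xi_t}{\xi_t^*}.$$

For part (b), write $P_\emptyset/P_S$ as a product over $t\in S$ of probabilities of $Z_t<z_t$, each conditional on some of the other constraints. By association, each factor is at most the probability conditional on all the other constraints, and hence at most $\xi_t$. Thus $\alpha_S\le\alpha_0$ for every $S$. Association also gives $\xi_t\ge\gamma_t\ge0.9$, so Theorem 1(a) applies. ∎
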